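# Principal components in large factor models with weak factors and non-separable idiosyncratic dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the principal components (PC) estimator in an $n\times T$ panel with $n/T$ bounded and with non-random factors and loadings. The idiosyncratic matrix is a bounded linear transformation of a weakly dependent, possibly nonlinear, array with uniformly integrable fourth powers. Every $nT\times nT$ idiosyncratic covariance matrix with bounded eigenvalues is allowed. For $o(n)$ factors of bounded strength and arbitrary direction, we find the phase transition and the asymptotic regression coefficients of each separated component on the true factors and loadings. Below the transition the coefficients vanish, provided that the leading idiosyncratic eigenvalues cluster and a non-criticality condition holds. We then drop all conditions on the number and strength of the factors and on clustering. A variational formula gives the $j$-th sample eigenvalue for every $j=o(n)$ and determines the squared projections of separated components on any non-random direction. The formula can fail when $j$ is a small fixed fraction of $n$.

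## 1 Introduction

The PC estimator is consistent when factors dominate the idiosyncratic noise (Bai, 2003). Onatski (2012, Theorem 1) computes its inconsistency when they do not. His theorem has three main restrictions. The idiosyncratic matrix must be separable, that is, of the form $A\varepsilon B$ with i.i.d. entries in $\varepsilon$. The loadings and factors must be eigenvectors of $AA'$ and $B'B$. The number of factors must be fixed. The first restriction already excludes his own input–output example, unless the shocks of all industries share one filter. This paper removes all three.

Consider the model

$$X=LF'+e, \tag{1}$$

where $X$ is $n\times T$, $L$ is $n\times k$ and $F$ is $T\times k$. Let $\hat s_1\ge \hat s_2\ge\dots$ be the singular values of $X/\sqrt T$, with left and right singular vectors $\hat u_j$ and $\hat v_j$. The PC estimators are $\hat F=\sqrt T[\hat v_1,\dots,\hat v_k]$ and $\hat L=X\hat F/T$. Like Onatski, we study $\hat L'\hat L=\operatorname{diag}(\hat s_j^2)$ and the coefficient matrices

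$$Q=(F'F)^{-1}F'\hat F,\qquad P=(L'L)^{-1/2}L'[\hat u_1,\dots,\hat u_k].$$

Put $N=n+T$ and

$$\operatorname{dil}(Z)=\begin{pmatrix}0&Z\\Z'&0\end{pmatrix},\qquad H=\operatorname{dil}(e/\sqrt T),\qquad \mathcal S(W)=E[HWH].$$

Write $\lambda_j$ for the $j$-th largest eigenvalue. For a symmetric $N\times N$ matrix $K$, define

$$\ell_j(K)=\inf_{W>0}\lambda_j\big(K+W^{-1}+\mathcal S(W)\big). \tag{2}$$

This quantity depends on $e$ only through its covariance.

Both of our theorems require $n/T$ to be bounded and $e$ to satisfy a weak dependence and fourth moment condition (Assumption 2). Theorem 1 treats $k=o(n)$ factors of bounded strength. It expresses the behavior of $\hat L'\hat L$, $Q$ and $P$ through two $k\times k$ matrix functions. Above the threshold it needs separated roots. Below the threshold it needs clustering of the top idiosyncratic eigenvalues and a condition that excludes one critical case. Unlike in Onatski's setting, $Q$ and $P$ need not be asymptotically diagonal.

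Theorem 2 allows an arbitrary non-random common component. It shows that $\hat s_j-\ell_j(\operatorname{dil}(LF'/\sqrt T))\overset p\to0$ for every $j=o(n)$, and it recovers the squared projections of separated components from (2).

The phase transition goes back to Baik, Ben Arous and Péché (2005) and, for eigenvectors, to Paul (2007). Benaych-Georges and Nadakuditi (2012) treat generically oriented signals, and we use their reduction to a matrix equation whose size is twice the rank of the signal. Ding and Yang (2021) and Su and Wu (2022) treat separable noise. Bigot and Male (2019) treat variance profiles, and Shmalo (2026) treats growing rank given a subspace local law. Alt et al. (2020) count eigenvalues in spectral bands of correlated matrices under flatness and decay conditions, with all moments finite.

The closest work is on intrinsic freeness. For $j=1$, formula (2) is Lehner's (1999) expression for the spectral edge of an operator from free probability. Bandeira, Boedihardjo and van Handel (2023) and Bandeira et al. (2024) show that the spectrum of a general Gaussian matrix is close, as a set, to that of this operator. Brailovskaya and van Handel (2024) extend the comparison to independent sums. Thus the case $j=1$ of our eigenvalue formula is known for those models. Bandeira et al. (2024) work out the transition of the top eigenvalue for isotropic noise and for a block model, and Kunisky (2026) revisits the isotropic case. Van Werde and Sanders (2023) and Banna, Dabo and Merlevède (2026) give Gaussian comparisons under Markovian and nonlinear dependence.

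Closeness of spectra as sets does not say which eigenvalue lies where. To our knowledge, the formula for $j>1$, and Theorem 1 at this generality, are new even for Gaussian $e$.

Section 2 contains the assumptions and Theorem 1. Section 3 contains Theorem 2 and two limitations, and Section 4 concludes. The Technical Appendix gives the proofs.

## 2 First order asymptotics

We consider a sequence of models (1) with $n\to\infty$ and $n/T$ bounded. The symbols $c$ and $C$ denote positive constants independent of $n$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

**Assumption 1.** *$L$ and $F$ are non-random, $k=o(n)$, and the eigenvalues of $L'L$ and $F'F/T$ lie in $[1/C,C]$.*

Call a random matrix **$D$-local** if there are reflexive symmetric relations $\sim$ on its row indices and on its column indices with two properties. First, each index is related to at most $D$ indices. Second, two sets of entries are independent whenever no $(i,t)$ in one and $(j,s)$ in the other satisfy both $i\sim j$ and $t\sim s$. No ordering of the cross-section is needed.

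**Assumption 2.** *$e=\mathcal A(\xi)$, where $\xi$ has at most $CT$ rows and columns, and $\mathcal A$ is a non-random linear map with $\|\mathcal A(Z)\|_F\le C\|Z\|_F$. There are numbers $D_m,\nu_m$ independent of $n$ and centered matrices $\zeta^{(m)}$ with $\xi=\sum_{m\ge0}\zeta^{(m)}$ such that:*

*i) $\zeta^{(m)}$ and $\zeta^{(0)}+\dots+\zeta^{(m)}$ are each $D_m$-local;*

*ii) $E(\zeta^{(m)}_{it})^4\le\nu_m^4$, and for each $m$ these fourth powers are uniformly integrable over $i,t,n$;*

*iii) either $\sum_m D_m^2\nu_m<\infty$, or $\sum_m D_m^{1/2}\nu_m<\infty$ and $\|\mathcal A(Z)\|\le C\|Z\|$.*

The assumption holds if $\operatorname{vec}e=\Omega^{1/2}\operatorname{vec}\varepsilon$, where $\Omega$ is any covariance matrix of bounded norm and the entries of $\varepsilon$ are i.i.d. draws from a fixed centered law with four moments.

It also covers nonlinear dependence. Suppose that the $\xi_{it}$ are centered functions of independent innovations on $\mathbb Z^2$ and have uniformly integrable fourth powers. Suppose that conditioning on the innovations within distance $r$ approximates $\xi_{it}$ in $L^4$ with error at most $Cr^{-\gamma}$. Take these conditional expectations, with $r=2^m$, as the partial sums. Then $\gamma>2$ suffices for general $\mathcal A$, and $\gamma>1/2$ suffices for $\mathcal A(Z)=\sum_lA_lZB_l$ with $\sum_l\|A_l\|\|B_l\|\le C$.

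If $L$, $F$ and $\mathcal A$ are random but independent of $\xi$, our results apply conditionally on them.

**Assumption 3.** *With $\bar s=\ell_1(0)$, we have $\bar s-\ell_{2k}(0)\to0$.*

By Theorem 2 below, this says that the $2k$ largest singular values of $e/\sqrt T$ merge. It holds, for example, if the spectral distribution of $ee'/T$ converges and the largest eigenvalue converges to the upper edge of the limit.

For $s>\bar s$, let $(M_1(s),M_2(s))$ be the smallest positive definite solution of

$$M_1=\Big(sI_n-\tfrac1T E[eM_2e']\Big)^{-1},\qquad M_2=\Big(sI_T-\tfrac1T E[e'M_1e]\Big)^{-1}. \tag{3}$$

It exists and is the limit of the iteration of (3) started at zero (Section A.1). Define

$$\alpha(s)=L'M_1(s)L,\qquad \beta(s)=F'M_2(s)F/T.$$

The eigenvalues $\kappa_1(s)\ge\dots\ge\kappa_k(s)$ of $\alpha(s)\beta(s)$ decrease strictly to zero. Let $t_i$ be the root of $\kappa_i(s)=1$ on $(\bar s,\infty)$, and let $t_i=\bar s$ if there is no root. Set $t_0=\infty$ and $t_{k+1}=\bar s$. A dot denotes the derivative in $s$.

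**Theorem 1.** *Let Assumptions 1–3 hold. The index $i\le k$ may depend on $n$.*

*i) $\|\hat L'\hat L-\operatorname{diag}(t_1^2,\dots,t_k^2)\|\overset p\to0$.*

*ii) Suppose that $t_{i-1}-t_i$ and $t_i-t_{i+1}$ are bounded away from zero. Let $a,b\in\mathbb R^k$ solve, at $s=t_i$,*

$$a=\alpha b,\qquad b=\beta a,\qquad b'\dot\alpha b+a'\dot\beta a=-2.$$

*The solution is unique up to sign. With a common sign, and with errors in Euclidean norm, the $i$-th columns of $Q$ and $P$ satisfy*

$$Q_{\cdot i}=\pm(F'F/T)^{-1}b+o_p(1),\qquad P_{\cdot i}=\pm(L'L)^{-1/2}a+o_p(1).$$

*This part does not need Assumption 3.*

*iii) Suppose that $t_i-\bar s\to0$. Then $\|Q_{\cdot i}\|+\|P_{\cdot i}\|\overset p\to0$ under either of the following conditions:*

$$\text{(a)}\quad\liminf_{\delta\downarrow0}\ \liminf_n\ \min_{l\le k}|\kappa_l(\bar s+\delta)-1|>0;$$

$$\text{(b)}\quad\lim_{\delta\downarrow0}\ \liminf_n\ \max\big\{\lambda_k(-\dot\alpha(\bar s+\delta)),\ \lambda_k(-\dot\beta(\bar s+\delta))\big\}=\infty.$$

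Condition (a) says that no factor sits exactly at the threshold. It imposes nothing on the shape of the spectral edge. Condition (b) covers the threshold itself when $\alpha$ or $\beta$ has infinite slope there.

For one factor above the threshold, with $F'F=T$, part ii) becomes

$$Q^2=\frac{2\beta(t_1)}{-\dot\kappa_1(t_1)}+o_p(1),\qquad P^2=\frac{2\alpha(t_1)}{-\dot\kappa_1(t_1)\,L'L}+o_p(1).$$

As a first illustration, let $e=A\varepsilon B$, where the entries of $\varepsilon$ are i.i.d. with variance $\sigma^2$. Then $M_1=s^{-1}(I-AA'/u)^{-1}$ and $M_2=s^{-1}(I-B'B/v)^{-1}$. With $w=s^2/\sigma^2$, the pair $(u,v)$ is the largest solution of

$$\frac wv=\frac1T\operatorname{tr}\big[AA'(I-AA'/u)^{-1}\big],\qquad \frac wu=\frac1T\operatorname{tr}\big[B'B(I-B'B/v)^{-1}\big].$$

This is the finite sample form of Onatski's system (9), and it now applies to loadings and factors in any direction.

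His assumptions give $AA'L=L$, $B'BF=F$, $L'L\to\operatorname{diag}(d_i)$ and $F'F/T\to I$. In the limit, $\kappa_i=1$ then reads $d_i/\sigma^2=w(1-u^{-1})(1-v^{-1})$. In his notation, differentiating the system gives $d\log u/d\log w=(1+r_v)/(1-r_ur_v)$, and symmetrically for $v$. Substitution in part ii) returns his limits. The denominator vanishes where the two solutions of his system merge, which is case (b).

As a second illustration, take the input–output economy with industry-specific dynamics. Here $e=A\xi$, and the rows of $\xi$ are independent with covariance matrices $\Omega_1,\dots,\Omega_n$. This noise is generally not separable. Under Assumption 2, Theorem 1 applies with

$$E[eM_2e']=A\operatorname{diag}(\operatorname{tr}\Omega_iM_2)A',\qquad E[e'M_1e]=\sum_i(A'M_1A)_{ii}\,\Omega_i.$$

## 3 Factors of arbitrary number and strength

We now drop Assumptions 1 and 3. Strong and weak factors may coexist, their number may be proportional to $n$, and the idiosyncratic terms may produce detached eigenvalues of their own.

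**Theorem 2.** *Let Assumption 2 hold. Let $K$ be any sequence of non-random symmetric $N\times N$ matrices, and let $\hat w_i$ be orthonormal eigenvectors of $K+H$, in decreasing order of eigenvalue. Put $s_i=\ell_i(K)$ and $s_0=\infty$. Let $j=o(n)$.*

*i) $\lambda_j(K+H)-s_j\overset p\to0$.*

*ii) Suppose that $j\le j'=o(n)$, $s_j-s_{j'}\to0$, and $s_{j-1}-s_j\ge\delta$ for a fixed $\delta>0$. For a non-random unit vector $x$ and a fixed $\epsilon\in(0,\delta/4]$, put*

$$\hat\pi=\sum_{i=j}^{j'}(x'\hat w_i)^2,\qquad \pi_\epsilon=\frac{\ell_j(K+\epsilon xx')-\ell_j(K)}{\epsilon}.$$

*Then $\hat\pi\le(1+2\epsilon/\delta)\pi_\epsilon+o_p(1)$. If also $s_{j'}-s_{j'+1}\ge\delta$, then $\hat\pi\ge(1-\epsilon/\delta)\pi_\epsilon-o_p(1)$.*

For model (1), take $K=\operatorname{dil}(LF'/\sqrt T)$. Then $\lambda_j(K+H)=\hat s_j$ and $\hat w_j=(\hat u_j',\hat v_j')'/\sqrt2$. If $x=(0',f')'/\|f\|$ for a factor $f$, then $2(x'\hat w_j)^2$ is the squared uncentered correlation between $f$ and the $j$-th PC. Since $0\le\pi_\epsilon\le1$ and $\epsilon$ is arbitrary, part ii) determines this correlation for every separated component. It also determines the total over every separated group of tied components.

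Neither the range of $j$ in Theorem 2 nor the conditions in Theorem 1 iii) can simply be dropped.

**Proposition 1.** *i) Let $n=T$ and $K=0$, let $e$ have i.i.d. $N(0,1)$ entries, and let $j=\lceil\gamma n\rceil$ with $0<\gamma<1/8$. Then the conclusion of Theorem 2 i) fails.*

*ii) Let Assumptions 1–3 hold with $k=1$ and $t_1-\bar s\to0$. Suppose that $\kappa_1$, $\dot\alpha$ and $\dot\beta$, evaluated at $\bar s+\delta$, converge for every $\delta>0$, and that both (a) and (b) fail. If $L$ is replaced by $\theta_nL$, then $Q\overset p\to0$ for one sequence $\theta_n\to1$, while $Q^2\ge c-o_p(1)$ for another.*

The second case is a discontinuous transition of the kind studied by Bocchi et al. (2026).

## 4 Conclusion

Under weak dependence and a fourth moment condition, the leading $o(n)$ sample eigenvalues depend on the idiosyncratic terms, to first order, only through their covariance. The same holds for the squared projections of the separated components. Neither separability nor alignment of the factors with that covariance is needed. We have not obtained rates of convergence or second order asymptotics.

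## Technical Appendix

### A.1 The free model

Let $H$ be any centered real symmetric random matrix with square-integrable entries. On the full Fock space over $L^2$, with vacuum $\omega$, let $l(h)$ be the left creation operator. Thus $l(g)^*l(h)=E(gh)$ for real $g,h$, and $l(h)^*\omega=0$. Put $\Lambda=(l(H_{ij}))$ and $H_{\rm fr}=\Lambda+\Lambda^*$. This is the semicircular operator with the covariance of $H$. Non-random matrices $K$ act as $K\otimes1$.

The map $H\mapsto H_{\rm fr}$ is linear, and $\Lambda^*W\Lambda=\mathcal S(W)$. Hence

$$\|H_{\rm fr}\|\le2\|EH^2\|^{1/2}. \tag{4}$$

Let $\mu_K$ be the spectral measure of $K+H_{\rm fr}$ compressed to $\mathbb R^N\otimes\omega$. It is a positive semidefinite matrix measure of total mass $I$. Put $M_K(z)=\int(z-\lambda)^{-1}\mu_K(d\lambda)$. We use two known results.

**(F1)** (Lehner, 1999; Haagerup and Thorbjørnsen, 2005.) The top of the spectrum of $K+H_{\rm fr}$ is $\ell_1(K)$. For $\operatorname{Im}z>0$ and for real $z>\ell_1(K)$,

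$$M_K(z)^{-1}=z-K-\mathcal S(M_K(z)). \tag{5}$$

**(F2)** (Bandeira, Boedihardjo and van Handel, 2023, Theorems 2.7 and 2.8.) Let $H$ be Gaussian, let $\sigma^2=\|EH^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. For integers $p\ge1$ and $\operatorname{Im}z>0$,

$$\big(N^{-1}E\operatorname{tr}(K+H)^{2p}\big)^{1/(2p)}\le\|K+H_{\rm fr}\|+2p^{3/4}(v\sigma)^{1/2},$$

$$\|E(z-K-H)^{-1}-M_K(z)\|\le v^2\sigma^2(\operatorname{Im}z)^{-5}.$$

We check that $M(s):=M_0(s)$ equals $\operatorname{diag}(M_1(s),M_2(s))$ for $s>\bar s$. Suppose that $W>0$ solves $W^{-1}+\mathcal S(W)=sI$, and put $B=W^{-1/2}-W^{1/2}\Lambda$. Then $B^*B=s-H_{\rm fr}$ and $B^*(W^{1/2}x\otimes\omega)=x\otimes\omega$. Since $B(B^*B)^{-1}B^*$ is a projection, $x'M(s)x\le x'Wx$. Thus $M(s)$ is the smallest positive solution.

The iterates of $W\mapsto(s-\mathcal S(W))^{-1}$ from zero increase and are bounded by $M(s)$, so they converge to it. They are block diagonal, and their blocks follow (3).

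### A.2 Locally dependent sums

Let $V_a$ be finitely many real symmetric $N\times N$ matrices such that, for all real $c_a$,

$$\Big\|\sum_ac_aV_a\Big\|_F^2\le \frac{C_0}N\sum_ac_a^2. \tag{6}$$

By duality, $\sum_a|\operatorname{tr}V_aB|^2\le C_0\|B\|_F^2/N$. Take $B=xy'$ and sum over an orthonormal basis of vectors $y$. Together with (6), this gives

$$\sum_aV_a^2\le C_0I,\qquad \|V_a\|^2\le C_0/N. \tag{7}$$

The next lemma adapts the cumulant interpolation and trace inequality of Brailovskaya and van Handel (2024). Van Werde and Sanders (2023) also adapt that method to dependent summands.

**Lemma 1.** *Let (6) hold. Let $\zeta_a$ be centered, with $|\zeta_a|\le C_0N^{1/3}$, $E\zeta_a^2\le C_0$, and a dependency graph of degree at most $C_0$. Let $Y=K+\sum_a\zeta_aV_a$ with $\|K\|\le C_0$, and let $Y_{\rm fr}$ and $\mu$ be its free model and spectral measure. As $N\to\infty$ with $C_0$ fixed:*

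*i) $E\|Y\|^2=O(1)$, and $\lambda_1(Y)\le\max\operatorname{sp}(Y_{\rm fr})+o_p(1)$;*

*ii) $\|U'(Y^q-\int\lambda^qd\mu)U\|\overset p\to0$ for each fixed integer $q\ge1$ and any non-random $N\times r$ matrices $U$ with $\|U\|\le1$ and $r=o(N)$.*

**Proof.** Let $g$ be an independent centered Gaussian vector with the covariance of $\zeta$. Put $\zeta(t)=\sqrt t\,\zeta+\sqrt{1-t}\,g$ and $Y_t=K+\sum_a\zeta_a(t)V_a$. Since $\|\operatorname{Cov}\zeta\|\le C$, the matrix $Y_0$ has $v^2\le C/N$ and $\sigma^2\le C$.

*Step 1: cumulants.* For $\mathbf a=(a_1,\dots,a_m)$, let $\operatorname{cum}(\mathbf a)$ be the joint cumulant of $\zeta_{a_1},\dots,\zeta_{a_m}$. For a polynomial $f$, the cumulant expansion and Gaussian integration by parts give

$$\frac d{dt}Ef(\zeta(t))=\sum_{m\ge3}\frac{t^{m/2-1}}{2(m-1)!}\sum_{\mathbf a}\operatorname{cum}(\mathbf a)\,E(\partial_{\mathbf a}f)(\zeta(t)). \tag{8}$$

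The cumulant vanishes unless the indices form a connected set in the graph. Counting spanning trees shows that at most $(Cm)^m$ connected tuples have one prescribed coordinate. The moment–cumulant formula and Hölder's inequality give $|\operatorname{cum}(\mathbf a)|\le m^{2m}\max_aE|\zeta_a|^m$. Thus the sum of $|\operatorname{cum}(\mathbf a)|$ with one coordinate fixed is at most $(Cm^3)^mN^{(m-2)/3}$.

Consequently, for $m\ge3$ and conformable complex matrices $B_0,\dots,B_m$,

$$\sum_{\mathbf a}\big|\operatorname{cum}(\mathbf a)\operatorname{tr}(B_0V_{a_1}B_1\cdots V_{a_m}B_m)\big|\le(Cm^3N^{-1/18})^m\|B_0\|_F\|B_m\|_F\prod_{0<i<m}\|B_i\|. \tag{9}$$

To see this, bound the trace by $\|B_0V_{a_1}\|_F\|V_{a_m}B_m\|_F(C_0/N)^{(m-2)/2}\prod_{0<i<m}\|B_i\|$. Then apply Cauchy–Schwarz with weights $|\operatorname{cum}(\mathbf a)|$, and use (7) and $(m-2)/6\ge m/18$.

*Step 2: a differential inequality.* Fix $\epsilon\in(0,1]$. Let $Z_t=\epsilon^{-1}(U'Y_t^qU-\bar Z)$, where $\bar Z$ is non-random, symmetric and bounded, and where for now $r\le N$ is arbitrary. Put $\varphi(t)=N+E\operatorname{tr}Z_t^{2p}$.

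An $m$-th derivative of $\operatorname{tr}Z^{2p}$ is a sum of at most $(2pq)^m$ terms

$$\epsilon^{-l}\operatorname{tr}(R_1Z^{q_1}\cdots R_lZ^{q_l}),\qquad l\le m,\quad \sum_i q_i=2p-l.$$

Each $R_i$ is $U'(\cdots)U$, with a word of length $q$ in $Y$ and the $V_a$ in the middle. In total these words contain $m$ letters $V_a$ and $ql-m\le(q-1)m$ letters $Y$.

To bound the cumulant-weighted sum of such a term, we may assume by continuity that $Z$ is invertible. Replace $Z^{q_i}$ by $\operatorname{sgn}(Z)^{q_i}|Z|^{z_i}$. By the three-lines theorem, the logarithm of the supremum of the modulus over the imaginary parts of $(z_i)$ is convex in the real parts. Its maximum on the simplex $\operatorname{Re}z_i\ge0$, $\sum\operatorname{Re}z_i=2p-l$ is therefore attained at a vertex.

At a vertex all but one of the powers are unitary. Split the remaining power in half and move the halves to the two ends of the trace. Then (9) gives the bound

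$$(Cm^3N^{-1/18})^m(1+\|Y\|)^{(q-1)m}\operatorname{tr}|Z|^{2p-l}.$$

Since $\operatorname{tr}|Z|^{2p-l}\le N+\operatorname{tr}Z^{2p}$, (8) yields

$$|\varphi'(t)|\le\sum_{m=3}^{2pq}(Cp^4N^{-1/18})^m\,E\big[(1+\|Y_t\|)^{(q-1)m}(N+\operatorname{tr}Z_t^{2p})\big], \tag{10}$$

where $C$ may depend on $q$ and $\epsilon$.

*Step 3: part i).* Take $q=1$, $Z_t=Y_t$, and any integer $p$ of order $\log^2N$. Then (10) gives $\varphi(t)\le2\varphi(0)$ for large $N$. By (F2),

$$\sup_t(E\|Y_t\|^{2p})^{1/(2p)}\le\max(1,\|Y_{\rm fr}\|)+o(1). \tag{11}$$

With (4), this proves the moment bound. For the eigenvalue bound, add a constant multiple of $I$ to $K$ so that $Y_{\rm fr}\ge1$, and use Markov's inequality.

*Step 4: part ii).* Take $\bar Z=U'(\int\lambda^qd\mu)U$ and $p=\lceil\log^2N\rceil$. The event $1+\|Y_t\|\le N^{1/(36q)}$ contributes $o(1)\varphi(t)$ to (10). On its complement, the expression in square brackets is at most $NC^p(1+\|Y_t\|)^{2pq^2}$. By (11) with exponent $4pq^2$, its expectation there is at most $NC^pN^{-p/18}=o(1)$. Hence $\varphi(1)\le2\varphi(0)$ for large $N$.

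It remains to bound $\varphi(0)$. By (11) and Gaussian concentration, there is a constant $C_1\ge\|Y_{\rm fr}\|$ with $\Pr(\|Y_0\|>C_1)\le e^{-cN}$. Let $\phi$ be a compactly supported Lipschitz function equal to $\lambda^q$ on $[-C_1,C_1]$. The functions $(z-\lambda)^{-1}$, $z\notin\mathbb R$, span a dense subspace of $C_0(\mathbb R)$. So (F2) gives $\|E\phi(Y_0)-\int\phi\,d\mu\|\to0$.

For $\|x\|\le1$, the function $Y\mapsto x'\phi(Y)x$ is Lipschitz in the Frobenius norm. Since $v^2\le C/N$, the variable $x'\phi(Y_0)x$ deviates from its mean by more than $\epsilon/4$ with probability at most $2e^{-cN}$. A union bound over a $1/4$-net of the unit sphere of $\mathbb R^r$, of size at most $9^r=e^{o(N)}$, gives $\Pr(\|Z_0\|>1)\le e^{-cN}$ for large $N$.

Cauchy–Schwarz and (11) now give $\varphi(0)\le3N$. Therefore $\Pr(\|Z_1\|>2)\le6N4^{-p}\to0$. Since $\epsilon$ is arbitrary, ii) follows. ∎

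The next lemma extends a special case of Latała's (2005) inequality to coefficients satisfying (6).

**Lemma 2.** *If (6) holds and the $\zeta_a$ are independent and centered with $E\zeta_a^4\le\nu^4$, then $E\|\sum_a\zeta_aV_a\|^2\le C\nu^2$, where $C$ depends only on $C_0$.*

**Proof.** Take $\nu=1$. Split each $\zeta_a$ at $|\zeta_a|=N^{1/3}$ and center both parts. Lemma 1 i) holds for every admissible sequence, so it bounds the lower part uniformly for large $N$. For bounded $N$, use the Frobenius norm and (7).

The upper parts $\eta_a$ have variances at most $N^{-2/3}$ and fourth moments at most $16$. Since $|\operatorname{tr}V_aV_bV_aV_b|\le\operatorname{tr}V_a^2V_b^2$, (7) gives

$$E\operatorname{tr}\Big(\sum_a\eta_aV_a\Big)^4\le16\sum_a\operatorname{tr}V_a^4+3N^{-4/3}\operatorname{tr}\Big(\sum_aV_a^2\Big)^2\le C.\qquad∎$$

### A.3 Consequences of Assumption 2

**Lemma 3.** *Let Assumption 2 hold. Let $K$ be non-random, symmetric and bounded in norm.*

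*i) $E\|H\|^2\le C$, and hence $\|\mathcal S(B)\|\le C\|B\|$. If $B$ is bounded and has rank $o(N)$, then $\|\mathcal S(B)\|\to0$.*

*ii) $\lambda_1(K+H)\le\ell_1(K)+o_p(1)$.*

*iii) $\|U'(f(K+H)-\int f\,d\mu_K)U\|\overset p\to0$ for every continuous $f$ and all non-random bounded $U$ with $o(N)$ columns.*

**Proof.** Write $\mathcal H(Z)=\operatorname{dil}(\mathcal A(Z))/\sqrt T$. The images under $\mathcal H$ of the matrix units satisfy (6).

Let $\zeta$ be centered and $D$-local, with $E\zeta_{it}^4\le\nu^4$. Color its rows with $D$ colors so that distinct related rows differ in color, and do the same for its columns. Each of the resulting $D^2$ submatrices has independent entries. Lemma 2 and the triangle inequality give

$$(E\|\mathcal H(\zeta)\|^2)^{1/2}\le CD^2\nu.$$

Lemma 2 also shows that such a submatrix, of size $n_1\times T_1$, has expected squared norm at most $C(n_1+T_1)\nu^2$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks. So $E\|\zeta\|^2\le CDT\nu^2$. If $\mathcal A$ is bounded in spectral norm, we may therefore replace $D^2$ by $D^{1/2}$ in the display. Summing over $m$ proves $E\|H\|^2\le C$.

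Fix $\epsilon>0$. Choose $m$ so that the tail of the series in Assumption 2 iii) is below $\epsilon$. Truncate the entries of $\zeta^{(0)}+\dots+\zeta^{(m)}$ at a constant level and center them. By uniform integrability, the level can be chosen so that the entries of the remainder have $L^4$ norms below $\epsilon/D_m^2$. Both parts are $D_m$-local. We obtain

$$H=H_1+H_2,\qquad E\|H_2\|^2\le C\epsilon^2,$$

where Lemma 1 applies to $H_1$ with $C_0$ depending on $\epsilon$. By (4), the free models of $H$ and $H_1$ differ by at most $C\epsilon$ in norm.

Letting $n\to\infty$ and then $\epsilon\to0$ proves ii), by (F1). It also proves iii) for polynomials. Since $\|H\|=O_p(1)$ and the supports of $\mu_K$ are bounded, polynomial approximation gives iii) in general.

Finally, $E|x^*H_1y|^2\le C_\epsilon/N$ for unit vectors $x,y$. The singular value decomposition of $B$ then gives

$$\|\mathcal S(B)\|\le\big(C_\epsilon\operatorname{rank}(B)/N+C\epsilon\big)\|B\|,$$

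which completes i). ∎

### A.4 Proof of Theorem 2

*Step 1: reduction to bounded matrices.* Clipping the eigenvalues of $W$ to $[\epsilon,1/\epsilon]$ increases each of $W$ and $W^{-1}$ by at most $\epsilon I$. Thus restricting the infimum in (2) to $\epsilon I\le W\le I/\epsilon$ changes it by at most $C\epsilon$, whatever $K$ is.

Adding a multiple of $I$ to $K$ shifts both terms in i) equally, so assume $\lambda_j(K)=0$. Let $K_\rho$ be $K$ with its eigenvalues clipped to $[-\rho,\rho]$. We claim that, for symmetric $B$ with $\|B\|\le b\le\rho/4$,

$$|\lambda_j(K+B)-\lambda_j(K_\rho+B)|\le8b^2/\rho. \tag{12}$$

Let block 0 be the spectral subspace of $K$ for $[-\rho,\rho]$, and let block 1 be its complement. Let $m$ be the number of eigenvalues of $K$ above $\rho$. For $|t|\le2b$, the matrix $K_{11}+B_{11}-t$ has exactly $m$ positive eigenvalues and an inverse of norm at most $4/\rho$. Counting positive eigenvalues by the Schur complement puts $\lambda_j(K+B)$ within $4b^2/\rho$ of $\lambda_{j-m}(K_{00}+B_{00})$. The same holds for $K_\rho$, which proves (12).

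Apply (12) to $B=H$, and to $B=W^{-1}+\mathcal S(W)$ with $\epsilon I\le W\le I/\epsilon$. Taking $\epsilon$ small and then $\rho$ large reduces i) to the case of bounded $K$.

*Step 2: upper bound.* Choose $\epsilon I\le W\le I/\epsilon$ so that $B=K+W^{-1}+\mathcal S(W)$ has $\lambda_j(B)\le s_j+C\epsilon$. Let $R$ be the positive part of $B-\lambda_j(B)I$. It is non-random and bounded, has rank below $j$, and satisfies $\ell_1(K-R)\le\lambda_j(B)$. By Weyl's inequality and Lemma 3 ii),

$$\lambda_j(K+H)\le\lambda_1(K-R+H)\le s_j+C\epsilon+o_p(1). \tag{13}$$

*Step 3: lower bound.* Suppose that it fails. Then there are constants $s$ and $\delta>0$ such that, along a subsequence,

$$s_j\ge s+\delta,\qquad \Pr(\lambda_j(K+H)\le s-2\delta)\ge\delta.$$

Let $f$ be continuous with values in $[0,1]$, zero on $(-\infty,s-2\delta]$ and one on $\Delta=[s-\delta,\infty)$. With probability at least $\delta$, the matrix $f(K+H)$ has rank below $j$. Apply Lemma 3 iii) with $U$ formed from the top $j$ eigenvectors of $\int f\,d\mu_K$. This shows that $\lambda_j(\int f\,d\mu_K)\to0$. Hence there are projections $\Pi$ of rank $j-1$ with $\|(I-\Pi)\mu_K(\Delta)(I-\Pi)\|\to0$. By Cauchy–Schwarz for the positive measure $\mu_K$, every bounded function $g$ satisfies, in norm,

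$$\int_\Delta g\,d\mu_K=\Pi\Big(\int_\Delta g\,d\mu_K\Big)\Pi+o(1). \tag{14}$$

Define

$$W=\int\frac{\mu_K(d\lambda)}{\max(s-\lambda,\delta)},$$

so that $cI\le W\le I/\delta$. Let $z=s+\mathrm i\eta$ for a small fixed $\eta>0$. Outside $\Delta$, the integrands of $M_K(z)$ and $W$ differ by at most $\eta/\delta^2$. On $\Delta$, use (14). This gives

$$M_K(z)=W+R_1+R_2,\qquad\|R_1\|\le\eta/\delta^2+o(1),$$

where $R_2$ has rank below $j$ and norm at most $1/\eta+1/\delta$. By (5) and Lemma 3 i),

$$M_K(z)^{-1}=s-K-\mathcal S(W)+O(\eta)+o(1).$$

Also $(W+R_1)^{-1}=W^{-1}+O(\eta)+o(1)$, and $(W+R_1)^{-1}-M_K(z)^{-1}$ has rank below $j$. Therefore $K+W^{-1}+\mathcal S(W)-sI$ is within $O(\eta)+o(1)$ of a matrix of rank below $j$. Its $j$-th singular value, and hence its $j$-th eigenvalue, is at most $O(\eta)+o(1)$. Thus $s_j\le s+O(\eta)+o(1)$, a contradiction for small $\eta$. This proves i).

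*Step 4: part ii).* Reading overlaps from a perturbed eigenvalue is the device of Bandeira et al. (2024, Theorem 2.9). Put $Y=K+H$. For $\lambda_j(Y)<t<\lambda_{j-1}(Y)$, interlacing shows that

$$1-\epsilon\sum_{i=1}^N\frac{(x'\hat w_i)^2}{t-\lambda_i(Y)}=\frac{\det(t-Y-\epsilon xx')}{\det(t-Y)}$$

has the sign of $t-\lambda_j(Y+\epsilon xx')$. By i), $\lambda_j(Y+\epsilon xx')=s_j+\epsilon\pi_\epsilon+o_p(1)$.

Fix $\eta\in(0,1)$ and take $t=s_j+\epsilon\theta$ with $\eta\le\theta\le2$. Up to $o_p(1)$, the sum splits as follows:

- The terms $j\le i\le j'$ total $\hat\pi/(\epsilon\theta)$.
- The terms $i<j$ total between $-2/\delta$ and $0$.
- The terms $i>j'$ are non-negative. Under the second gap condition they total at most $1/\delta$.

Choosing $\theta=\pi_\epsilon+\eta$ gives $\hat\pi\le(1+2\epsilon/\delta)\theta+o_p(1)$. If $\pi_\epsilon\ge2\eta$ and the second gap condition holds, choosing $\theta=\pi_\epsilon-\eta$ gives $\hat\pi\ge(1-\epsilon/\delta)\theta-o_p(1)$. Since $\eta$ is arbitrary, both bounds follow. ∎

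### A.5 Proof of Theorem 1

Put $U=\operatorname{diag}(L,F/\sqrt T)$ and $J=\operatorname{dil}(I_k)$, so that $K=\operatorname{dil}(LF'/\sqrt T)=UJU'$. Define

$$G(s)=(s-H)^{-1},\qquad \hat\Gamma=U'GU,\qquad\Gamma=U'MU=\operatorname{diag}(\alpha,\beta),$$

$$\hat\Psi=\hat\Gamma^{-1}-J,\qquad\Psi=\Gamma^{-1}-J.$$

The spectral representation of $M$ and Assumption 1 give $\Gamma\ge cI$ and $-\dot\Gamma\ge cI$ on $(\bar s,C]$. They also give $M(s)\le I/(s-\bar s)$, so the $t_i$ are bounded. On $[\bar s+\delta,C]$, the function $\Gamma$ and its first two derivatives are bounded, and $\dot\Psi\ge c_\delta I$.

By Lemma 3 ii), $G>0$ on this interval with probability tending to one. Uniformly on it,

$$\|\hat\Gamma-\Gamma\|+\|\hat\Psi-\Psi\|+\|U'G^2U+\dot\Gamma\|\overset p\to0. \tag{15}$$

To verify (15), pass to a subsequence on which $\bar s$ converges. Apply Lemma 3 iii) to continuous functions that agree with $(s-\lambda)^{-1}$ and $(s-\lambda)^{-2}$ for $\lambda\le\lim\bar s+\delta/2$. Then use Lipschitz continuity in $s$.

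*Part i).* The matrices $G^{1/2}KG^{1/2}$ and $\hat\Gamma^{1/2}J\hat\Gamma^{1/2}$ have the same non-zero eigenvalues. By congruence, $\hat\Psi(s)$ therefore has $\#\{l:\hat s_l>s\}$ negative eigenvalues. The eigenvalues of $\Gamma^{1/2}J\Gamma^{1/2}$ are $\pm\kappa_l^{1/2}$, so $\Psi(s)$ has $\#\{1\le l\le k:t_l>s\}$ negative eigenvalues.

By (15), with probability tending to one, $\Psi(s-\delta)\le\hat\Psi(s)\le\Psi(s+\delta)$ for all $s\in[\bar s+2\delta,C]$. Comparing the counts and letting $\delta\to0$ gives

$$\max_{l\le k}|\max(\hat s_l,\bar s)-t_l|\overset p\to0. \tag{16}$$

Since $K$ has $k$ negative eigenvalues, $\hat s_k\ge\lambda_{2k}(H)$. By Theorem 2 and Assumption 3, the right side is $\bar s+o_p(1)$. This proves i).

*Part ii).* Put

$$h=U'\hat w_i=2^{-1/2}\begin{pmatrix}(L'L)^{1/2}P_{\cdot i}\\(F'F/T)\,Q_{\cdot i}\end{pmatrix}.$$

Let both gaps be at least $2\delta$. Then $\Psi(t_i+\delta)$ has $i-1$ negative eigenvalues and $\Psi(t_i-\delta)$ has $i$. Since $\dot\Psi\ge c_\delta I$, the matrix $\Psi(t_i)$ has a one-dimensional kernel, and its other eigenvalues are bounded away from zero. The kernel consists of the solutions of $a=\alpha b$, $b=\beta a$.

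By (16), $\hat s_i=t_i+o_p(1)$. The eigenvector equation reads $\hat w_i=G(\hat s_i)UJh$. Multiplying it by $U'$, and separately taking its squared norm, we obtain from (15)

$$\Psi(t_i)h=o_p(1),\qquad -h'J\dot\Gamma(t_i)Jh=1+o_p(1).$$

Hence $h=\pm2^{-1/2}(a',b')'+o_p(1)$, which proves ii).

*Part iii).* Fix $\delta\in(0,1]$ and evaluate all functions at $s=\bar s+\delta$. By i), $s-\hat s_i=\delta+o_p(1)$. Also $0<G\le(\delta^{-1}+o_p(1))I$. The eigenvector equation gives

$$GUJh=\big(I-(s-\hat s_i)G\big)\hat w_i,\qquad \hat\Psi h=(s-\hat s_i)\hat\Gamma^{-1}U'G\hat w_i.$$

Since $\|\hat\Gamma^{-1}U'G^{1/2}\|^2=\|\hat\Gamma^{-1}\|$, (15) yields

$$-h'J\dot\Gamma Jh\le1+o_p(1),\qquad\|\Psi h\|^2\le C\delta+o_p(1), \tag{17}$$

with $C$ independent of $\delta$.

Suppose that (a) holds. Put $B=\Gamma^{-1/2}$, which is bounded uniformly in $\delta$. The eigenvalues of $BJB$ are $\pm\kappa_l^{-1/2}$, and they stay away from one. Therefore

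$$\Psi^{-1}=-J-JB(I-BJB)^{-1}BJ$$

is bounded for large $n$ by a constant independent of small $\delta$. By (17), $\|h\|^2\le C\delta+o_p(1)$. Let $\delta\to0$.

Suppose that (b) holds, and write $h=(h_1',h_2')'$. The first bound in (17) makes one of $h_1,h_2$ arbitrarily small as $\delta\to0$. The two blocks of $\Psi h$ are $\alpha^{-1}h_1-h_2$ and $\beta^{-1}h_2-h_1$. Since $\alpha^{-1}$ and $\beta^{-1}$ are bounded, the second bound makes the other one small too. Thus $h\overset p\to0$ in both cases. ∎

### A.6 Proof of Proposition 1

i) The bound (13) does not use $j=o(n)$. The kernel of the matrix $R$ there contains $\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_1\subset\mathbb R^n$ and $\mathcal V_2\subset\mathbb R^T$ are non-random and have dimension at least $n-j+1$. The compression of $e/\sqrt T$ to these subspaces has i.i.d. Gaussian entries and norm at least $2\sqrt{1-\gamma}-o_p(1)$. So (13) implies $\liminf s_j\ge2\sqrt{1-\gamma}\ge2-2\gamma$.

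The singular values of $e/\sqrt T$ have the limiting density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$, which puts mass less than $y^{3/2}$ on $[2-y,2]$. Hence $\lambda_j(H)\le2-\gamma^{2/3}+o_p(1)$. For $\gamma<1/8$ we have $\gamma^{2/3}>2\gamma$.

ii) By monotonicity in $\delta$, the failure of (a) means that $\lim_n\kappa_1(\bar s+\delta)$ increases to one as $\delta\downarrow0$. The failure of (b) means that the limits of $\dot\alpha$ and $\dot\beta$ stay bounded. Replacing $L$ by $\theta L$ multiplies $\alpha$ and $\kappa_1$ by $\theta^2$.

For fixed $\theta\in(0,1)$, Theorem 1 iii) applies under (a) and gives $Q\overset p\to0$. For fixed $\theta\in(1,2)$, Theorem 1 ii) applies. At $t_1$ we have $\alpha=1/\beta\le C$, so $b^2=2/(-\dot\alpha-\alpha^2\dot\beta)\ge c$ for large $n$, with $c$ independent of $\theta$. Letting $\theta_n$ approach one slowly enough from below and from above gives the two sequences. ∎

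## References

Alt, J., L. Erdős, T. Krüger and D. Schröder (2020). Correlated random matrices: band rigidity and edge universality. *Annals of Probability* 48.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.

Baik, J., G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33.

Bandeira, A. S., M. T. Boedihardjo and R. van Handel (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234.

Bandeira, A. S., G. Cipolloni, D. Schröder and R. van Handel (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Banna, M., I.-M. Dabo and F. Merlevède (2026). Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793.

Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111.

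Bigot, J. and C. Male (2019). Freeness over the diagonal and outliers detection in deformed random matrices with a variance profile. arXiv:1907.07753.

Bocchi, D., G. Biroli, C. Cammarota and F. Ricci-Tersenghi (2026). Discontinuous BBP transitions. arXiv:2604.27992.

Brailovskaya, T. and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis* 34.

Ding, X. and F. Yang (2021). Spiked separable covariance matrices and principal components. *Annals of Statistics* 49.

Haagerup, U. and S. Thorbjørnsen (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics* 162.

Kunisky, D. (2026). Lehner's operator norm formulas, semidefinite programming, and spiked matrix models. arXiv:2606.14687.

Latała, R. (2005). Some estimates of norms of random matrices. *Proceedings of the American Mathematical Society* 133.

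Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics* 121.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. *Journal of Econometrics* 168. Our numbering and description follow the working paper version.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17.

Shmalo, Y. (2026). Mesoscopic rectangular spikes under subspace local laws: outlier values and singular subspaces. arXiv:2608.19594.

Su, P.-C. and H.-T. Wu (2022). Data-driven optimal shrinkage of singular values under high-dimensional noise with separable covariance structure with application. arXiv:2207.03466.

Van Werde, A. and J. Sanders (2023). Sharp concentration for sums of matrices with Markovian dependence through universality. arXiv:2307.11632.
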